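\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{rmk*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rate}{rate}

\title[A Weyl law for time coupled diffusion maps]{A Weyl Law and an Embedding Theorem for Time Coupled Diffusion Maps of Randomly Perturbed Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a closed connected manifold of dimension $d\ge2$ whose metric $g(t)$ evolves with bounded geometry. The singular value decomposition of its heat kernel between times $0$ and $T\ge1$ defines the time coupled diffusion map. We determine the high frequency behavior of this decomposition after an arbitrarily small smooth random perturbation of the metric. Almost surely, the singular values satisfy $-\log\sigma_k\sim c_dk^{2/d}\int_0^T\Vol(g(t))^{-2/d}\,dt$, uniformly in $T$. With high probability, a number of coordinates which does not depend on $T$ embeds the manifold and preserves the time coupled diffusion distance up to a small relative error. Once normalized, these coordinates are almost isometric for $g(T)$. Flat tori show that each statement can fail without the perturbation.
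\end{abstract}

\maketitle

\section{Introduction}

Diffusion maps \cite{CL} represent a data set by the leading eigenfunctions of a diffusion operator. For data on a fixed manifold, the method is supported by two facts of spectral geometry. Weyl's law tells us how fast the weights of the coordinates decay, and the theorem of B\'erard, Besson, and Gallot \cite{BBG} tells us that the coordinates recover the metric.

Marshall and Hirn \cite{MH} extend the method to evolving data. They model the data by a manifold with a time-dependent metric $g(t)$, relate a product of diffusion operators to the heat kernel of $\partial_tu=\Delta_{g(t)}u$, and define the time coupled diffusion map by a singular value decomposition. They conjecture that this map collects geometric information from the whole time interval $[0,T]$, and they observe that no theorem connects the kernel to the geometry when $T$ is large. This leaves a basic question: what replaces Weyl's law and the embedding theorem when the metric evolves for a long time?

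The usual tools do not reach this question. The singular value $\sigma_k(T)$ is exponentially small in $k^{2/d}$, where $d$ is the dimension, so it lies far below the error of a parametrix. The Laplacians at different times do not commute, and for $d\ge2$ we cannot count on the spectral gaps used in adiabatic theory. The commuting case suggests that the answer should be given by the time average of the Laplacians.

In this paper we show that the typical answer is different. We take any family of metrics of bounded geometry on a closed connected manifold of dimension $d\ge2$, and add a random perturbation which is as small as we like in $C^\infty$. For the perturbed family we prove that, almost surely,
\begin{equation}\label{eq:weyl}
-\log\sigma_k(T)\sim4\pi^2\Big(\frac{k}{\omega_d}\Big)^{2/d}\int_0^T\Vol(g(t))^{-2/d}\,dt\qquad\text{as }k\to\infty,
\end{equation}
uniformly in $T\ge1$, where $\omega_d$ is the volume of the unit ball. We also prove that, for large $k$ and with high probability, the first $k$ left singular functions give an almost isometric embedding for $g(T)$ after scaling, and that the right singular functions do the same for $g(0)$. The required $k$ is independent of $T$. Thus, to leading order at high frequency, the three factors of the decomposition record the final metric, the history of the volume, and the initial metric. It follows that a fixed number of coordinates preserves the time coupled diffusion distance up to a small relative error, with high probability, however large $T$ is.

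Some exceptional families must be excluded. We give a family of flat tori for which the integral in \eqref{eq:weyl} is proportional to $T$, while the true coefficient is proportional to $\sinh T$. The mechanism behind this instability is a comparison of two costs. A solution concentrated at eigenvalue $\lambda$ decays like $e^{-\lambda t}$. We show that the perturbation lets it pass to other modes at the much smaller cost $\exp(-C\sqrt\lambda\log^2\lambda)$. The $k$ solutions which decay most slowly can therefore keep moving to the $k$ lowest modes of the current metric.

\subsection{Related works}

For a static metric, Bates \cite{Bates} and Portegies \cite{Port} bound the number of eigenfunctions needed for an embedding in terms of geometric bounds on the manifold. In \cite{Abd} Abdallah treats time-dependent metrics using the heat kernel over short times.

In \cite{Fro} Froyland introduces the time average of the Laplacians, called the dynamic Laplacian, and in \cite{BK} Banisch and Koltai approximate it by a sum of diffusion operators. In \cite{KS} Karrasch and Schilling prove that it governs the first nontrivial singular value of the heat propagator as the diffusivity tends to zero. We fix the diffusivity and let $k$ grow, and in this regime the averaged operator gives the wrong constant.

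The idea that a small random perturbation can enforce a Weyl law goes back to Hager \cite{Hag}. In \cite{BS} Bordeaux Montrieux and Sj\"ostrand prove an almost sure Weyl law for the eigenvalues of non-self-adjoint elliptic operators with a random potential. Their law is the one predicted by the principal symbol, whereas \eqref{eq:weyl} is not the law predicted by the time integral of the symbol. In \cite{HPRY} Hairer, Punshon-Smith, Rosati, and Yi bound the top Lyapunov exponent of certain random parabolic equations from below, by showing that noise makes high frequency states unstable. Our inequality \eqref{eq:drift} is a drift condition in the same spirit, for subspaces of any dimension.

We also use several classical ideas. Playing a cost $e^{C\sqrt\lambda}$ against the dissipation $e^{-\lambda t}$ is the strategy of Lebeau and Robbiano \cite{LR} in control theory. Lemma \ref{lem:freq} is the Dirichlet quotient argument, see \cite{BT}. Appendix \ref{app:matrix} proves an estimate of the type introduced by Wegner \cite{Weg}, using a rank argument of Flanders \cite{Fla}. Appendix \ref{app:uc} adapts the frequency function of Poon \cite{Poon}; see also \cite{EFV}.

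\subsection{Organization}

Section \ref{sec:model} describes the model. In Section \ref{sec:values} we prove the Weyl law, and in Section \ref{sec:coords} we prove the embedding and truncation theorems. Section \ref{sec:example} presents the exceptional tori, and Section \ref{sec:conclusion} concludes. Two self-contained estimates are proved in the appendices.

\section{The evolving manifold model}\label{sec:model}

\subsection{Notation}

Let $\M$ be a closed connected manifold of dimension $d\ge2$. A smooth family of metrics $g(t)$, $t\ge0$, has \emph{bounded geometry} if the injectivity radius is bounded below, the diameter is bounded above, and each of the tensors $\nabla^i\mathrm{Rm}$ and $\nabla^i\partial_t^jg$ is bounded on $\M\times[0,\infty)$. Norms and covariant derivatives at time $t$ are those of $g(t)$. Every smooth family on a compact time interval extends to such a family. The metrics at distant times need not be uniformly comparable.

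We write $\Delta=\Delta_{g(t)}$, and $0=\lambda_0(t)<\lambda_1(t)\le\cdots$ for the eigenvalues of $-\Delta$. Let $\cH_t$ be the space of real functions of mean zero in $L^2(\M,dV_t)$, where $dV_t$ is the Riemannian volume. The $L^2$ norm is $\|\cdot\|$, and $P_E$ is the orthogonal projection onto a subspace $E$. The Dirichlet quotient of a nonzero $f\in\cH_t$ is
\[
Q(f)=\|\nabla f\|^2/\|f\|^2 .
\]
The singular values of a compact operator $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. A \emph{leading left} (or \emph{right}) \emph{$k$-space} of $A$ is the span of the first $k$ left (or right) singular vectors in some singular value decomposition.

\subsection{Construction of the perturbation}

Fix a family $g_0$ of bounded geometry, a large integer $J$, and a nonzero smooth function $\chi\ge0$ supported in the open unit ball of $\R^{d+1}$. For each level $j\ge J$ and each positive time $t_*\in2^{-j}\mathbb{Z}$, choose a maximal $2^{-j}$-separated subset of $(\M,g_0(t_*))$. At each of its points choose normal coordinates $y$ for $g_0(t_*)$, and form the symmetric tensors
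\[
\frac1{j!}\,\chi\big(2^jy,2^j(t-t_*)\big)\,dy^a\,dy^b,\qquad1\le a\le b\le d .
\]
We call these tensors \emph{bumps} and enumerate them as $h_\alpha$. Our random family is
\begin{equation}\label{eq:random}
g=g_0+\sum_\alpha\xi_\alpha h_\alpha,\qquad\xi_\alpha\text{ independent and uniform on }[-1,1].
\end{equation}
The bumps of one level have bounded overlap. Hence the $C^r$ norm of the perturbation is at most $C_r\sum_{j\ge J}2^{jr}/j!$, which tends to zero as $J\to\infty$ for every $r$. We fix any $J$ so large that $g$ has bounded geometry uniformly in $\xi$.

From now on all geometric quantities refer to $g$. The positive constants $c,C$ may change from line to line and depend on $g_0$, $\chi$, and $J$. They never depend on $\xi$, on $k$, or on time.

\subsection{The time coupled diffusion map}

For $s<t$ define $U(t,s):\cH_s\to\cH_t$ by solving $\partial_tu=\Delta u$ from time $s$ to time $t$ and subtracting the mean of $u(t)$. Constants are solutions, so $U(t,s)U(s,r)=U(t,r)$. The adjoint $U(t,s)^*$ is obtained by solving
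\begin{equation}\label{eq:conj}
-\partial_tv=\Delta v+Rv,\qquad R=\tfrac12\tr_g\partial_tg,
\end{equation}
backwards in time, an equation which preserves $\int v\,dV_t$. Both operators are compact, and both are injective by Lemma \ref{lem:freq} below. Therefore
\[
U(T,0)f=\sum_{k\ge1}\sigma_k(T)\langle f,\varphi_k\rangle\psi_k,\qquad\sigma_k(T)>0,
\]
where $(\varphi_k)$ and $(\psi_k)$ are orthonormal bases of $\cH_0$ and $\cH_T$ consisting of smooth functions. They depend on $T$, and our results hold for every choice of them.

Let $Z$ be the heat kernel \cite{Gue}. The continuous time coupled diffusion distance of \cite{MH} is
\[
D^{(T)}(x,y)=\|Z(x,T;\cdot,0)-Z(y,T;\cdot,0)\|_{L^2(dV_0)} .
\]
The function inside the norm has mean zero. Expanding it in the basis $(\varphi_k)$ gives
\begin{equation}\label{eq:distance}
D^{(T)}(x,y)^2=\sum_{k\ge1}\sigma_k(T)^2\big(\psi_k(x)-\psi_k(y)\big)^2 .
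\end{equation}
The time coupled diffusion map with $k$ coordinates is
\[
\Psi_k^{(T)}=\big(\sigma_1(T)\psi_1,\ldots,\sigma_k(T)\psi_k\big):\M\to\R^k .
\]
If $dV_t$ does not depend on $t$, these are exactly the coordinates of \cite[Section 5]{MH}. Otherwise the constant need not be a singular function of the uncentered operator, and subtracting the mean takes the place of discarding a constant coordinate. The two operators differ by rank one, so their singular values interlace.

\subsection{Standard estimates}

In normal charts of a fixed radius, and over time intervals of length one, the coefficients of $g$ are uniformly positive and have bounded derivatives. The following standard estimates therefore hold uniformly. First,
\[
ck^{2/d}\le\lambda_k(t)\le Ck^{2/d},\qquad\lambda_k(t')\le e^{C|t-t'|}\lambda_k(t).
\]
Second, if $u$ solves the heat equation on $[t-\tau,t]$ with $\tau\le1$, then
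\begin{equation}\label{eq:smooth}
\|\nabla^iu(t)\|+\tau^{d/4}\|\nabla^iu(t)\|_\infty\le C_i\,\tau^{-i/2}\|u(t-\tau)\| .
\end{equation}
Third, on an interval $[a,b]$ of length at most one,
\begin{equation}\label{eq:energy}
\|u\|_{L^\infty L^2}+\|u\|_{L^2H^1}\le C\big(\|u(a)\|+\|\partial_tu-\Delta u\|_{L^2H^{-1}}\big).
\end{equation}
The last two estimates also hold for \eqref{eq:conj}, with time reversed.

Finally, freeze one metric $g(t)$, and let $e_j$ be its orthonormal eigenfunctions. The short time expansion of the static heat kernel and its derivatives \cite[Chapter 2]{BGV} gives, as $\tau\to0$,
\begin{equation}\label{eq:static}
\begin{aligned}
\sum_je^{-\tau\lambda_j}e_j(x)^2&\sim(4\pi\tau)^{-d/2},\\
S_\tau(x,y):=\sum_je^{-\tau\lambda_j}\big(e_j(x)-e_j(y)\big)^2&\sim2(4\pi\tau)^{-d/2}\big(1-e^{-\dist(x,y)^2/4\tau}\big),
\end{aligned}
\end{equation}
uniformly in $t$ and $x\ne y$. Let $y$ tend to $x$ along a unit vector $X$, and apply Karamata's theorem to both sums. This gives the local Weyl laws
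\begin{equation}\label{eq:local}
\sum_{\lambda_j\le\nu}e_j(x)^2\sim\frac{\omega_d\,\nu^{d/2}}{(2\pi)^d},\qquad
\sum_{\lambda_j\le\nu}(Xe_j)^2\sim\frac{\omega_d\,\nu^{1+d/2}}{(d+2)(2\pi)^d},
\end{equation}
as $\nu\to\infty$, uniformly in $t$, $x$, and $X$. Integrating the first of them, we obtain, uniformly in $t$,
\begin{equation}\label{eq:staticweyl}
\lambda_k(t)\sim4\pi^2\Big(\frac{k}{\omega_d\Vol(g(t))}\Big)^{2/d}.
\end{equation}

\section{The singular values of the heat kernel}\label{sec:values}

Our main result says that the $k$th singular value follows the $k$th eigenvalue of the current metric.

\begin{thm}\label{thm:weyl}
Let $g$ be the random family \eqref{eq:random}. There is a constant $C$ such that for each $k\ge1$, with probability at least $1-\exp(-k^{1/d})$,
\begin{equation}\label{eq:main}
\Big|\log\sigma_k(T)+\int_0^T\lambda_k(t)\,dt\Big|\le C\,T\,k^{3/(2d)}\log^2(k+1)\qquad\text{for all }T\ge1 .
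\end{equation}
Consequently, almost surely \eqref{eq:weyl} holds uniformly in $T\ge1$.
\end{thm}

The proof uses four lemmas. The first two treat a short time interval. The third shows that singular values almost multiply when certain singular subspaces are transverse, and the fourth shows that the perturbation provides this transversality.

By an \emph{orbit} we mean $w(\tau)=U(t+\tau,t)f$ or $w(\tau)=U(t,t-\tau)^*f$, where $f\ne0$. Its mean decay rate on an interval is
\[
\rate[\tau,\tau']=\frac1{\tau'-\tau}\log\frac{\|w(\tau)\|}{\|w(\tau')\|},\qquad\text{with}\quad\rate[\tau,\tau]:=Q(w(\tau)).
\]

\begin{lem}\label{lem:freq}
An orbit never vanishes, and for $\tau>0$ it satisfies
\begin{equation}\label{eq:freq}
\frac{d}{d\tau}Q(w)\le CQ(w),\qquad\Big|\frac{d}{d\tau}\log\|w\|+Q(w)\Big|\le C .
\end{equation}
Consequently, for $0\le\tau\le s\le1$,
\begin{equation}\label{eq:rates}
\rate[\tau,s]\le e^{Cs}\rate[0,s]+C,\qquad\rate[0,s]\le e^{Cs}\rate[0,\tau]+C .
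\end{equation}
\end{lem}

\begin{proof}
Put $H=\|w\|^2$ and $I=\|\nabla w\|^2$. For both kinds of orbit, differentiation gives
\[
H'=-2I+O(H),\qquad I'=-2\|\Delta w\|^2+O(I).
\]
Here the term coming from $Rw$ is $O(I+\sqrt{IH})=O(I)$, because $w$ has mean zero and $\lambda_1\ge c$. Since $I^2\le H\|\Delta w\|^2$, we obtain \eqref{eq:freq} as long as $w\ne0$. These inequalities keep $\log\|w\|$ finite, so $w$ never vanishes. They also show that $e^{-C\tau}Q(w(\tau))$ is nonincreasing, and that each rate differs from the corresponding average of $Q$ by at most $C$. This gives \eqref{eq:rates}.
\end{proof}

\begin{lem}\label{lem:short}
Let $A=U(t+s,t)$ with $0<s\le1$. Then $Q\le Ck^{2/d}$ on every leading left or right $k$-space of $A$, and
\[
\big|s^{-1}\log\sigma_k(A)+\lambda_k(t')\big|\le C(sk^{2/d}+1)\qquad\text{for all }t'\in[t,t+s].
\]
\end{lem}

\begin{proof}
Put $\nu=-s^{-1}\log\sigma_k(A)$. Apply the second inequality of \eqref{eq:rates}, with $\tau=0$, to the span of the first $k$ nonconstant eigenfunctions at time $t$. The min-max principle gives $\nu\le e^{Cs}\lambda_k(t)+C$.

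Every $f$ in a leading left $k$-space has the form $f=Aw$ with $\|w\|\le e^{s\nu}\|f\|$. The first inequality of \eqref{eq:rates}, with $\tau=s$, gives $Q(f)\le e^{Cs}\nu+C$. This is the bound on $Q$, and by min-max it also gives $\lambda_k(t+s)\le e^{Cs}\nu+C$. For the right spaces, apply the same argument to $A^*$.
\end{proof}

\begin{lem}\label{lem:product}
Let $W=AKB$, where $A$ and $B$ are compact operators of infinite rank and $\|K\|\le C$. Let $E$ be a leading left $k$-space of $B$, and let $F$ be a leading right $k$-space of $A$. Suppose that $\|P_FKe\|\ge\eta\|e\|$ for all $e\in E$, where $0<\eta\le1$. Then
\begin{equation}\label{eq:product}
\sigma_k(W)\ge\eta\,\sigma_k(A)\sigma_k(B),\qquad\sigma_{k+1}(W)\le C\eta^{-1}\sigma_{k+1}(A)\sigma_{k+1}(B).
\end{equation}
Moreover, if $E'$ is any leading left $k$-space of $W$, then
\begin{enumerate}
\item[(i)] every $f\in E'$ has the form $f=Aw$ with $\|w\|\le C\eta^{-2}\|f\|/\sigma_k(A)$;
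\item[(ii)] every $f\perp E'$ satisfies $\|A^*f\|\le C\eta^{-2}\sigma_k(A)\|f\|$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\|Az\|\ge\sigma_k(A)\|P_Fz\|$ for all $z$. Testing $W$ on the leading right $k$-space of $B$ which corresponds to $E$ gives the first inequality of \eqref{eq:product}.

Let $G=(P_FK|_E)^{-1}P_F$, which has rank $k$ and norm at most $1/\eta$. The operator $K'=K-KGK$ satisfies $K'P_E=0$ and $P_FK'=0$. Hence $W$ differs from
\[
A(1-P_F)\,K'\,(1-P_E)B
\]
by an operator of rank at most $k$. This gives the second inequality.

Splitting a vector $z$ along $E$ and $E^\perp$ shows that
\begin{equation}\label{eq:split}
\|z\|\le C\eta^{-1}\big(\|P_FKz\|+\|(1-P_E)z\|\big).
\end{equation}
A unit vector $f\in E'$ equals $Wy$ with $\|y\|\le1/\sigma_k(W)$. For $z=By$ we have $\|P_FKz\|\le1/\sigma_k(A)$ and
\[
\|(1-P_E)z\|\le\frac{\sigma_{k+1}(B)}{\sigma_k(W)}\le\frac1{\eta\,\sigma_k(A)} .
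\]
So (i) holds with $w=Kz$.

Since $E$ and $F$ have the same dimension, \eqref{eq:split} remains true with $(K,E,F)$ replaced by $(K^*,F,E)$. For a unit vector $f\perp E'$ put $z=A^*f$. Then $\|(1-P_F)z\|\le\sigma_k(A)$ and
\[
\sigma_k(B)\|P_EK^*z\|\le\|W^*f\|\le\sigma_{k+1}(W)\le C\eta^{-1}\sigma_k(A)\sigma_k(B),
\]
which proves (ii).
\end{proof}

The next lemma is where the perturbation acts. The two subspaces in it are unrelated, and only their Dirichlet quotients are restricted.

\begin{lem}\label{lem:trans}
Let $a\ge0$ and $0<\ell\le1/2$. Fix $\xi_\alpha$ for every bump which is not supported in $\M\times(a,a+\ell)$. Let $E\subset\cH_a$ and $F\subset\cH_{a+\ell}$ be fixed $k$-dimensional spaces of smooth functions on which $Q\le\ell^{-2}$. Let $\eta$ be the minimum of $1$ and the least singular value of $P_FU(a+\ell,a):E\to F$. Then, with respect to the remaining $\xi_\alpha$,
\[
\Prob\big(\log(1/\eta)>C\ell^{-1}\log^2(1/\ell)+2y\big)\le e^{-y}\qquad\text{for all }y\ge0 .
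\]
\end{lem}

\begin{proof}
Put $K=U(a+\ell,a)$ and $b=\ell^{-1}\log^2(1/\ell)$. We show that, for every value of $\xi$, each matrix coefficient $\langle Ke,f\rangle$ responds to some bump. Let $e\in E$ and $f\in F$ be unit vectors. Let $u$ solve the heat equation with $u(a)=e$, and let $v$ solve \eqref{eq:conj} with $v(a+\ell)=f$.

The variation of $\Delta u$ when the metric varies in the direction $h$ is $-\dv(h\nabla u)+\frac12\langle\nabla\tr h,\nabla u\rangle$. For a bump supported in $\M\times(a,a+\ell)$, Duhamel's formula therefore gives
\begin{equation}\label{eq:variation}
\frac{\partial}{\partial\xi_\alpha}\langle Ke,f\rangle=\int_a^{a+\ell}\!\!\int_\M\langle h_\alpha,\Sigma\rangle\,dV_t\,dt,\qquad
\Sigma=\nabla u\odot\nabla v-\tfrac12\dv(v\nabla u)\,g,
\end{equation}
where $\odot$ is the symmetric product. Keeping only the trace-free part of $\Sigma$, and using $d\ge2$, we find
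\[
|\Sigma|^2\ge\tfrac12|\nabla u|^2|\nabla v|^2+\big(\tfrac12-\tfrac1d\big)\langle\nabla u,\nabla v\rangle^2\ge\tfrac12|\nabla u|^2|\nabla v|^2 .
\]

We next find a point where neither gradient is too small. Let $t_0\in[a+\ell/4,a+\ell/2]$ be the time given by Lemma \ref{lem:uc}. By Lemma \ref{lem:freq} we have $Q(v)\le C\ell^{-2}$ on $[a,a+\ell]$, so
\[
\|v(t_0)\|\ge e^{-C/\ell},\qquad\|v(t_0+\ell^2)\|\le C\|v(t_0)\| .
\]
Then \eqref{eq:smooth} gives $\|\nabla^2v(t_0)\|_\infty\le C\ell^{-2-d/2}\|v(t_0)\|$. Since $v$ has mean zero, we also have $\|\nabla v(t_0)\|_\infty\ge c\|v(t_0)\|$. Hence $|\nabla v(t_0)|\ge e^{-C/\ell}$ on some ball of radius $c\ell^{2+d/2}$. Applying Lemma \ref{lem:uc} to $u$ on this ball, we obtain a point $x_1$ with
\[
|\Sigma(x_1,t_0)|\ge\delta:=\exp\big(-C\ell^{-1}\log(1/\ell)\big).
\]

By \eqref{eq:smooth} and the equations for $u$ and $v$, the tensor $\Sigma$ and its first derivatives in space and time are at most $\ell^{-C}$ on $\M\times[a+\ell/8,a+3\ell/4]$. Let $j=\lceil C'\ell^{-1}\log(1/\ell)\rceil$, where $C'$ is a large constant; in particular $j\ge J$. Some center of the bumps of level $j$ lies within $C2^{-j}$ of $(x_1,t_0)$. In its coordinates, some component of $\Sigma$ has constant sign and size at least $c\delta$ on the whole support of these bumps. For the corresponding bump, \eqref{eq:variation} gives
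\[
\Big|\frac{\partial}{\partial\xi_\alpha}\langle Ke,f\rangle\Big|\ge\frac{c\,\delta\,2^{-j(d+1)}}{j!}\ge e^{-Cb}.
\]

The level $j$ does not depend on $e$, $f$, or $\xi$. The number of bumps of level $j$ supported in $\M\times(a,a+\ell)$ is $n\le C2^{j(d+1)}\le e^{Cb}$. Condition on all other coefficients, and regard $P_FK|_E$ as a $k\times k$ matrix which depends smoothly on $n$ parameters. We have $k\le C\ell^{-d}$, since $\lambda_k(a)\le\ell^{-2}$. The first and second derivatives of $\Delta$ in the parameters are uniformly bounded from $H^1$ to $H^{-1}$. Differentiating the heat equation twice and using \eqref{eq:energy}, we see that the second derivatives of $K$ have norm at most $C$. Lemma \ref{lem:matrix} now gives $\Prob(\eta\le\varepsilon)\le e^{Cb}\sqrt\varepsilon$ for $0<\varepsilon<1$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl}]
Fix $k$ and put $\lambda=C_*k^{2/d}$, where $C_*\ge256$ is so large that Lemma \ref{lem:short} gives $Q\le\lambda$ on its leading $k$-spaces. Choose any step size $s\in[\frac12\lambda^{-1/4},\lambda^{-1/4}]$, and put $t_i=is$. For $i\ge1$ let $E_i$ be a leading left $k$-space of $B_i=U(t_i,0)$, and set
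\[
N_i=\max\big(\lambda,\ \max_{E_i}Q\big),\qquad\ell_i=N_i^{-1/2}\le s/2 .
\]
Note that $N_1=\lambda$. We factor
\[
B_{i+1}=A_iK_iB_i,\qquad K_i=U(t_i+\ell_i,t_i),\qquad A_i=U(t_{i+1},t_i+\ell_i).
\]
Let $F_i$ be a leading right $k$-space of $A_i$, so that $Q\le\lambda\le\ell_i^{-2}$ on $F_i$. We choose $E_i$ and $F_i$ as measurable functions of the metric on $[0,t_i]$ and on $[t_i+\ell_i,t_{i+1}]$, respectively. Define $\eta_i$ from $P_{F_i}K_i|_{E_i}$ as in Lemma \ref{lem:trans}, and put $Y_i=\log(1/\eta_i)$.

Let $\cF_i$ be the $\sigma$-field generated by the coefficients of the bumps which are not supported in $\M\times(t_i,\infty)$. It determines $E_i$ and $\ell_i$. Given $\cF_i$, condition further on the coefficients of all bumps not supported in $\M\times(t_i,t_i+\ell_i)$. This determines $F_i$, and the remaining coefficients are still independent and uniform. By Lemma \ref{lem:trans},
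\begin{equation}\label{eq:Y}
Y_i\le C\sqrt{N_i}\log^2N_i+2y_i,
\end{equation}
where $y_i\ge0$ is $\cF_{i+1}$-measurable and $\Prob(y_i>y\mid\cF_i)\le e^{-y}$. In particular $\mathbb{E}(e^{y_i/2}\mid\cF_i)\le2$.

We now show that $N_i$ cannot drift upwards. By Lemmas \ref{lem:product}(i) and \ref{lem:short}, each nonzero element of $E_{i+1}$ is the endpoint of an orbit on $[t_i+\ell_i,t_{i+1}]$ with mean decay rate at most $C\lambda+C(1+Y_i)/s$. By \eqref{eq:rates}, $N_{i+1}\le C\lambda+C\lambda^{1/4}Y_i$. We insert \eqref{eq:Y} and use
\[
C\lambda^{1/4}\sqrt{N_i}\log^2N_i\le CN_i^{3/4}\log^2N_i\le\tfrac12N_i+C'
\]
to obtain
\begin{equation}\label{eq:drift}
N_{i+1}\le\tfrac12N_i+C\lambda+C\lambda^{1/4}y_i .
\end{equation}
Iterating gives $N_m\le C\lambda+C\lambda^{1/4}\sum_{i<m}2^{i-m}y_i$. The function $N^{-1/2}\log^2N$ decreases for $N\ge256$, so $\sqrt{N_m}\log^2N_m\le N_m\lambda^{-1/2}\log^2\lambda$. Therefore \eqref{eq:Y} yields
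\begin{equation}\label{eq:Ym}
Y_m\le C\sqrt\lambda\log^2\lambda+C\sum_{i=1}^m2^{i-m-1}y_i .
\end{equation}

Let $\Omega_k$ be the event that $y_1+\cdots+y_m\le m\sqrt\lambda$ for all $m\ge1$. By Markov's inequality, its complement has probability at most
\[
\sum_{m\ge1}\big(2e^{-\sqrt\lambda/2}\big)^m\le4\exp(-8k^{1/d}).
\]
On $\Omega_k$, summing \eqref{eq:Ym} gives $Y_1+\cdots+Y_m\le Cm\sqrt\lambda\log^2\lambda$ for all $m$.

Put $\cE_k(t)=\log\sigma_k(t)+\int_0^t\lambda_k$. We apply Lemma \ref{lem:short} to $B_1$ and to each $A_i$, with indices $k$ and $k+1$, and note that $s^2\lambda\le\sqrt\lambda$ and $\ell_i\lambda\le\sqrt\lambda$. We find that $\cE_k(t_1)$ and $\cE_{k+1}(t_1)$ are $O(\sqrt\lambda)$ and, by \eqref{eq:product}, that
\[
\cE_k(t_{i+1})\ge\cE_k(t_i)-C\sqrt\lambda-Y_i,\qquad
\cE_{k+1}(t_{i+1})\le\cE_{k+1}(t_i)+C\sqrt\lambda+Y_i .
\]
Over an interval $[t,t']$ of length at most $s$, neither $\cE_k$ nor $\cE_{k+1}$ can increase by more than $C\lambda^{3/4}$, because $\|U(t',t)\|\le C$. Each $T\ge1$ lies in an interval $[t_m,t_{m+1}]$ with $1\le m\le2T\lambda^{1/4}$. Hence on $\Omega_k$, for all $T\ge1$,
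\[
\cE_k(T)\ge-CT\lambda^{3/4}\log^2\lambda,\qquad\cE_{k+1}(T)\le CT\lambda^{3/4}\log^2\lambda .
\]
For $k\ge2$, \eqref{eq:main} therefore holds on $\Omega_k\cap\Omega_{k-1}$. For $k=1$ it holds on $\Omega_1$, since $\cE_1(T)\le CT$ always. The exceptional probability is at most $8\exp(-4k^{1/d})\le\exp(-k^{1/d})$. The last assertion follows from the Borel--Cantelli lemma and \eqref{eq:staticweyl}.
\end{proof}

\begin{rmk*}
We compare \eqref{eq:weyl} with two deterministic quantities.
\begin{enumerate}
\item The time average of the Laplacians has the principal symbol of the metric $\bar g$ defined by $\bar g^{-1}=T^{-1}\int_0^Tg(t)^{-1}dt$. Minkowski's determinant inequality, followed by the reverse Minkowski inequality with exponent $-d/2$, gives
\[
T\,\Vol(\bar g)^{-2/d}\ge\int_0^T\Vol(g(t))^{-2/d}\,dt .
\]
Equality holds only if the metrics $g(t)$ are constant multiples of one another. So for the random family, composing the diffusions and averaging their generators lead to different Weyl constants, except in that case.
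\item For every family of bounded geometry, Lemma \ref{lem:short} and Horn's inequality $\prod_{j\le k}\sigma_j(AB)\le\prod_{j\le k}\sigma_j(A)\sigma_j(B)$ give, as the step size tends to zero,
\[
-\sum_{j\le k}\log\sigma_j(T)\ge\int_0^T\sum_{j\le k}\lambda_j(t)\,dt-CkT .
\]
Theorem \ref{thm:weyl} shows that the random family attains this bound to leading order.
\end{enumerate}
\end{rmk*}

\section{The coordinates of the time coupled diffusion map}\label{sec:coords}

We now turn to the singular functions. Remove the weights from $\Psi_k^{(T)}$ and rescale, by setting
\[
\widetilde\Psi_k^{(T)}=\Big(\frac{(d+2)\Vol(g(T))}{k\,\lambda_k(T)}\Big)^{1/2}(\psi_1,\ldots,\psi_k).
\]
Define $\widetilde\Phi_k^{(T)}$ in the same way from $\varphi_1,\ldots,\varphi_k$ and $g(0)$. The maps $\Psi_k^{(T)}$ and $\widetilde\Psi_k^{(T)}$ differ by an invertible diagonal matrix, so one is an embedding exactly when the other is.

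\begin{thm}\label{thm:embed}
Let $g$ be the random family \eqref{eq:random}, and let $0<\varepsilon<1$. There is $k_0$ such that for each $k\ge k_0$ and each $T\ge1$ the following holds with probability at least $1-\exp(-k^{1/d})$. The map $\widetilde\Psi_k^{(T)}$ is an embedding of $\M$ into $\R^k$, and
\[
(1-\varepsilon)\,g(T)\le\big(\widetilde\Psi_k^{(T)}\big)^*g_{\mathrm{Eucl}}\le(1+\varepsilon)\,g(T).
\]
The same is true of $\widetilde\Phi_k^{(T)}$, with $g(0)$ in place of $g(T)$.
\end{thm}

\begin{proof}
We keep the notation of the previous proof, and take $s=T/\lceil T\lambda^{1/4}\rceil$, so that $T=t_{m+1}$ for some $m\ge1$. Let $\bar y$ be the sum on the right side of \eqref{eq:Ym}. Its weights add up to less than one, so $\mathbb{E}e^{\bar y/2}\le2$ by convexity. Hence
\[
Y_m\le C\sqrt\lambda\log^2\lambda
\]
outside an event of probability at most $2\exp(-8k^{1/d})$. We assume this bound from now on. The symbol $o(1)$ refers to $k\to\infty$, and is uniform in $T$, in such $\xi$, and on $\M$.

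Let $L=-\Delta_{g(T)}$ and $\mu=\lambda_k(T)$. In $\cH_T$, let $P$ be the projection onto $E'=\operatorname{span}(\psi_1,\ldots,\psi_k)$, and let $P_0$ be the projection onto the span of the eigenfunctions $e_1,\ldots,e_k$ of $L$. We first prove that, for each fixed $\delta\in(0,1/2)$,
\begin{equation}\label{eq:localize}
\big\|\one_{L>(1+\delta)\mu}\,P\big\|=o(1),\qquad
\big\|\one_{L<(1-\delta)\mu}\,(1-P)\big\|=o(1),\qquad
\|L^dP\|\le C\mu^d .
\end{equation}

Since $(1+Y_m)/s=o(\mu)$, Lemmas \ref{lem:short} and \ref{lem:product} give the following on the interval $[t_m+\ell_m,T]$. A forward orbit ending in $E'$ has mean decay rate at most $(1+o(1))\mu$. A backward orbit starting orthogonally to $E'$ has mean decay rate at least $(1-o(1))\mu$. Fix $p>0$, and put $\tau=p/\mu$ and $V=U(T,T-\tau)$. By \eqref{eq:rates}, for unit vectors $f\in\cH_T$,
\[
f\in E'\ \Longrightarrow\ f=Vw\ \text{ with }\|w\|\le e^p+o(1),\qquad
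f\perp E'\ \Longrightarrow\ \|V^*f\|\le e^{-p}+o(1).
\]
Taking $p=1$ and using \eqref{eq:smooth} proves the third bound in \eqref{eq:localize}.

On $[T-\tau,T]$ the operator $\Delta_{g(t)}+L$ has norm $O(\tau)$ from $H^1$ to $H^{-1}$, and the $L^2$ norms agree up to a factor $1+O(\tau)$. By \eqref{eq:energy}, modulo constant functions both $V$ and $V^*$ differ from $e^{-\tau L}$ by $o(1)$ in operator norm. In the two cases above, the spectral theorem now gives
\[
\|\one_{L>(1+\delta)\mu}f\|\le e^{-p(1+\delta)}e^p+o(1),\qquad
\|\one_{L<(1-\delta)\mu}f\|\le e^{p(1-\delta)}e^{-p}+o(1),
\]
respectively. Both right sides equal $e^{-p\delta}+o(1)$, and $p$ is arbitrary. This proves \eqref{eq:localize}.

Next we pass to pointwise bounds. Let $\Lambda$ be either of the functionals
\[
f\mapsto\mu^{-d/4}f(x),\qquad f\mapsto\mu^{-d/4-1/2}Xf,
\]
where $X$ is a unit tangent vector for $g(T)$. We claim that
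\begin{equation}\label{eq:pointwise}
\|\Lambda(P-P_0)\|=o(1).
\end{equation}
Insert between $\Lambda$ and $P-P_0$ the spectral projections of $L$ onto three regions. In the region $|L-\mu|\le\delta\mu$, the norm of $\Lambda$ is at most $C\sqrt\delta+o(1)$ by \eqref{eq:local}. In the rest of the region $L\le\mu/\delta$, the norm of $\Lambda$ is bounded in terms of $\delta$, and the corresponding part of $P-P_0$ is $o(1)$ by \eqref{eq:localize}. In the region $L>\mu/\delta$ the projection $P_0$ vanishes, and \eqref{eq:local} and \eqref{eq:localize} bound the contribution by
\[
\sum_{n\ge0}\big\|\Lambda\one_{L\le2^{n+1}\mu/\delta}\big\|\,\big\|\one_{L>2^n\mu/\delta}P\big\|\le C\sum_{n\ge0}(2^n/\delta)^{d/4+1/2-d}\le C\delta .
\]
As $\delta$ is arbitrary, \eqref{eq:pointwise} follows.

Consider the maps from $\M$ to $\cH_T$ given by
\[
\Theta(x)=\sum_{j=1}^k\psi_j(x)\psi_j,\qquad\Theta_0(x)=\sum_{j=1}^ke_j(x)e_j .
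\]
By \eqref{eq:pointwise}, they differ by $o(\mu^{d/4})$, and their differentials differ by $o(\mu^{d/4+1/2})$. Together with \eqref{eq:local} and \eqref{eq:staticweyl}, this gives
\begin{equation}\label{eq:metric}
\sum_{j=1}^k(X\psi_j)^2=(1+o(1))\frac{k\mu}{(d+2)\Vol(g(T))},
\end{equation}
which is the assertion about the metric.

To prove injectivity, put $\varrho=\mu^{d/4}\min(1,\sqrt\mu\dist(x,y))$. Since $\lambda_j(T)\ge\mu$ for $j>k$, for every $p\ge1$ we have
\[
\|\Theta_0(x)-\Theta_0(y)\|^2\ge S_{p/\mu}(x,y)-e^{1-p}S_{1/\mu}(x,y).
\]
By \eqref{eq:static}, for large $k$ the right side is at least $(cp^{-d/2-1}-Ce^{-p})\varrho^2$. We fix $p$ so that this coefficient is positive. The increment of $\Theta-\Theta_0$ between $x$ and $y$ is $o(\varrho)$, and the diameter is bounded. Hence for large $k$,
\begin{equation}\label{eq:inject}
\sum_{j=1}^k\big(\psi_j(x)-\psi_j(y)\big)^2\ge c\varrho^2\ge c\dist(x,y)^2 .
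\end{equation}
Thus $\widetilde\Psi_k^{(T)}$ is an injective immersion of a compact manifold, and so an embedding.

The functions $\varphi_j$ are the left singular functions of $U(T,0)^*$. For them, run the iteration backwards from $T$. Take $B_i=U(T,T-t_i)^*$, and let $\cF_i$ be generated by the coefficients of the bumps not supported in $\M\times(0,T-t_i)$. Lemmas \ref{lem:freq} and \ref{lem:short} cover both directions of time, and the number $\eta$ in Lemma \ref{lem:trans} is unchanged by taking the adjoint. The argument above therefore applies with $g(0)$ in place of $g(T)$. The total exceptional probability is at most $4\exp(-8k^{1/d})\le\exp(-k^{1/d})$.
\end{proof}

The distance $D^{(T)}$ may be exponentially small in $T$, so a useful truncation theorem must bound the relative error. The two theorems above combine to give such a bound.

\begin{thm}\label{thm:trunc}
Let $g$ be the random family \eqref{eq:random}. There are $k_0$ and $c>0$ such that for each $k\ge k_0$ and each $T\ge1$, with probability at least $1-\exp(-ck^{1/d})$,
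\[
\big(1-e^{-cTk^{2/d}}\big)D^{(T)}(x,y)\le\big|\Psi_k^{(T)}(x)-\Psi_k^{(T)}(y)\big|\le D^{(T)}(x,y)\qquad\text{for all }x,y\in\M .
\]
\end{thm}

\begin{proof}
Let $k'=\lfloor\theta k\rfloor$, where $\theta\in(0,1)$ is a constant chosen below, and let $k$ be large. Outside an event of probability at most $2\sum_{j\ge k'}\exp(-j^{1/d})$, the estimates \eqref{eq:main}, \eqref{eq:metric}, and \eqref{eq:inject} hold for every index $j\ge k'$. For these $j$,
\[
e^{-C_1Tj^{2/d}}\le\sigma_j(T)\le e^{-c_1Tj^{2/d}},\qquad\|\nabla\psi_j\|_\infty^2\le Cj^{1+2/d},
\]
with constants independent of $\theta$. By \eqref{eq:inject}, the first $k'$ terms of \eqref{eq:distance} add up to at least
\[
c\,e^{-2C_1T(\theta k)^{2/d}}\dist(x,y)^2,
\]
where the distance is that of $g(T)$. The terms with $j>k$ add up to at most
\[
C\dist(x,y)^2\sum_{j>k}j^{1+2/d}e^{-2c_1Tj^{2/d}}\le Ce^{-c_1Tk^{2/d}}\dist(x,y)^2 .
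\]
Choose $\theta$ with $4C_1\theta^{2/d}\le c_1$. For large $k$, the ratio of the second quantity to the first is then at most $e^{-cTk^{2/d}}$, and the theorem follows.
\end{proof}

\section{An exceptional example}\label{sec:example}

We show that each of the three theorems can fail for the unperturbed family $g_0$. Let $\M$ be the two-dimensional torus whose characters are $e^{i\langle p,x\rangle}$, with $p$ in the lattice
\[
\big\{(a+b\sqrt2,\ a-b\sqrt2):a,b\in\mathbb{Z}\big\},
\]
and let $g_0(t)=e^{2t}dx_1^2+e^{-2t}dx_2^2$. The area form is independent of $t$; write $\mathcal A$ for the total area. The nonzero eigenvalues satisfy
\[
e^{-2t}p_1^2+e^{2t}p_2^2\ge2|p_1p_2|=2|a^2-2b^2|\ge2 .
\]
By Mahler's criterion, these flat tori stay in a compact family up to isometry. The tensors $\partial_t^jg_0$ are parallel and bounded, so $g_0$ has bounded geometry.

The Laplacians commute, and $\int_0^Te^{\pm2t}dt=e^{\pm T}\sinh T$. Therefore
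\[
U(T,0)=\exp\big(\sinh(T)\,\Delta_{g_0(T/2)}\big),\qquad-\log\sigma_k(T)\sim\frac{4\pi k}{\mathcal A}\sinh T .
\]
The right side of \eqref{eq:weyl} is $4\pi kT/\mathcal A$, so the Weyl law fails for $g_0$. By Theorem \ref{thm:weyl}, an arbitrarily small perturbation changes the factor $\sinh T$ to approximately $T$. The singular functions for $g_0$ are eigenfunctions of the metric at the middle time. By \eqref{eq:local}, the metric induced by $\widetilde\Psi_k^{(T)}$ tends to $g_0(T/2)$ rather than to $g_0(T)$.

Now take the product with a static circle $\R/2\pi\mathbb{Z}$, with coordinate $z$. The character $e^{inz}$ has singular value $e^{-Tn^2}$. Every character which involves $x$ has singular value at most $e^{-2\sinh T}$. Hence the first $2\lfloor\sqrt{\sinh(T)/T}\rfloor$ coordinates of the time coupled diffusion map depend on $z$ alone. Without the perturbation, the number of coordinates needed even to separate points grows exponentially in $T$.

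\section{Conclusion}\label{sec:conclusion}

We have connected the heat kernel of an evolving manifold to its geometry over arbitrarily long times, for arbitrarily small random perturbations of any family of bounded geometry in dimension at least two. To leading order, the singular values accumulate $\Vol(g(t))^{-2/d}$ over the whole interval, while the singular functions describe the metrics at its two ends. The number of coordinates needed for an embedding, or for a given relative accuracy in the diffusion distance, does not grow with the length of the interval.

These results concern the continuous operator at high frequency, and their constants depend on the size of the perturbation. They do not identify the first few coordinates, which are the ones used for clustering in \cite{MH}. We do not know the best exponent in the remainder of \eqref{eq:main}. It would also be interesting to know whether the randomness of a finite sample can play the role of the perturbation for the discrete algorithm.

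\appendix

\section{The least singular value of a family of matrices}\label{app:matrix}

\begin{lem}\label{lem:matrix}
Let $\vM:[-1,1]^n\to\R^{k\times k}$ be a $C^2$ map with $\|\partial_i\partial_j\vM\|\le B$ for all $i,j$, where $B\ge1$. Suppose that
\[
\max_i|\langle\partial_i\vM(\xi)u,v\rangle|\ge\gamma>0
\]
for all $\xi$ and all unit vectors $u,v$. If $\xi$ is uniformly distributed and $0<\varepsilon\le1$, then
\[
\Prob\big(\sigma_k(\vM(\xi))\le\varepsilon\big)\le4Bkn^3\gamma^{-1}\sqrt\varepsilon .
\]
\end{lem}

\begin{proof}
First consider an affine family $\vM=\vM_0+\sum\xi_i\vM_i$ which satisfies the hypothesis, on a cube of side $h$. Put $\sigma(\xi)=\sigma_k(\vM(\xi))$, a Lipschitz function.

The polynomial $\det\vM$ is not identically zero. Otherwise, take a point where the rank is maximal, and unit vectors $u$ and $v$ in the kernels of $\vM$ and $\vM^\top$ there. For some $i$ we have $\langle\vM_iu,v\rangle\ne0$, and adding a small nonzero multiple of $\vM_i$ raises the rank. Thus $\sigma>0$ almost everywhere.

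At a point where $\sigma$ is positive and differentiable, choose unit vectors with $\vM u=\sigma v$. The function $|\vM(\cdot)u|$ touches $\sigma$ from above at this point, so $\partial_i\sigma=\langle\vM_iu,v\rangle$. Hence $\sum_i|\partial_i\sigma|\ge\gamma$ almost everywhere.

On a line parallel to the $i$th axis, $\det(\vM^\top\vM-y^2)$ is a polynomial in $\xi_i$ of degree at most $2k$. It vanishes identically for at most $k$ values $y\ge0$, and $\sigma$ takes every other value at most $2k$ times. By the one-dimensional area formula, $\int_{\{\sigma\le\varepsilon'\}}|\partial_i\sigma|\,d\xi_i\le2k\varepsilon'$. We integrate in the other variables and sum over $i$. The proportion of the cube on which $\sigma\le\varepsilon'$ is then at most $2kn\varepsilon'/(\gamma h)$.

In the general case, divide $[-1,1]^n$ into equal cubes of side $h\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. On each cube, $\vM$ differs from its first order Taylor polynomial at the center by at most $Bn^2\varepsilon/2$. Apply the affine case to this polynomial, with $\varepsilon'=2Bn^2\varepsilon$.
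\end{proof}

\section{Unique continuation on a short time interval}\label{app:uc}

This appendix is deterministic. All times lie in an interval $[a,a+1]$, on which the metrics are uniformly comparable. Balls are taken with respect to $g(a)$.

\begin{lem}\label{lem:uc}
For each $0<\ell\le1/2$ there is a time $t_0\in[a+\ell/4,a+\ell/2]$ with the following property. Let $u$ solve the heat equation on $[a,a+\ell]$, where $u(a)\in\cH_a$ is a unit vector with $Q(u(a))\le\ell^{-2}$. Then
\[
\sup_{B(x_0,r)}|\nabla u(t_0)|\ge r^{C/\ell}\qquad\text{for all }x_0\in\M\text{ and }0<r\le1/2 .
\]
\end{lem}

We obtain this by iterating a local statement.

\begin{lem}\label{lem:step}
There are constants $\kappa,s_0\in(0,1/3)$ with the following property. Let $0<s\le s_0$, and let $w$ solve the heat equation on $\M\times[t_1-s,t_1+s]$, with $|w|+|\nabla w|\le1$. Then
\[
\int_{B(x_0,\kappa)}w(t_1)^2\,dV\ge e^{-\kappa/s}\quad\Longrightarrow\quad\int_{B(x_0,r)}w(t_1+s)^2\,dV\ge r^{C/s}\ \text{ for all }0<r\le1/2 .
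\]
\end{lem}

\begin{proof}
Put $t_2=t_1+s$. Let $\rho$ be the squared $g(t_2)$-distance from $x_0$, truncated smoothly inside the injectivity radius. Thus $\rho$ has bounded derivatives, is comparable to the squared distance everywhere, and equals it on $\{\rho\le\rho_0\}$ for a constant $\rho_0>0$. For a parameter $\theta\in(0,s]$ set
\[
\tau=t_2-t+\theta\le3s,\qquad f=\frac{\rho}{4\tau},\qquad G=\tau^{-d/2}e^{-f},\qquad H=\int w^2G\,dV_t,\qquad I=\int|\nabla w|^2G\,dV_t .
\]
Note that $H\le C$. A computation gives $(\partial_t+\Delta+R)G=qG$, where
\[
q=\frac{|\nabla\rho|^2-4\rho}{16\tau^2}+\frac{2d-\Delta\rho}{4\tau}+R .
\]
Hence $\frac{d}{dt}\int FG\,dV_t=\int(\partial_tF-\Delta F+qF)G\,dV_t$ for every smooth $F$. Write $\Delta_f=\Delta-\nabla f\cdot\nabla$. We use the Bochner identities
\begin{gather*}
(\partial_t-\Delta)|\nabla w|^2=-2|\nabla^2w|^2-(2\Ric+\partial_tg)(\nabla w,\nabla w),\\
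\int\big(|\nabla^2w|^2+(\Ric+\nabla^2f)(\nabla w,\nabla w)\big)G\,dV_t=\int(\Delta_fw)^2G\,dV_t .
\end{gather*}
The last integral is at least $I^2/H$, since $I=-\int w(\Delta_fw)G\,dV_t$. We obtain
\[
H'=-2I+\int qw^2G\,dV_t,\qquad
I'\le-\frac{2I^2}{H}+\int\big(2\nabla^2f-\partial_tg+qg\big)(\nabla w,\nabla w)\,G\,dV_t .
\]

Let $b=(s\tau)^{-1/2}\ge1$, and note that $\int b\,dt\le C$ over the whole interval. In the region $\rho\le\rho_0\sqrt{\tau/3s}$ we have
\[
|\nabla\rho|^2-4\rho=O(\rho\tau),\qquad\nabla^2\rho-2g=O(\rho+\tau),
\]
because $|t-t_2|\le\tau$. There both $q$ and $2\nabla^2f-g/\tau$ are $O(1+\rho/\tau)=O(b)$. Outside this region they are $O(\tau^{-2})$, while $G\le\tau^{-d/2}e^{-\rho_0b/(4\sqrt3)}$ and $1/\tau\le b^2$. With $\beta=\rho_0/8$ it follows that
\begin{equation}\label{eq:HI}
|H'+2I|\le CbH+Ce^{-\beta b},\qquad I'\le-\frac{2I^2}{H}+\Big(\frac1\tau+Cb\Big)I+Ce^{-\beta b}.
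\end{equation}
Call a time \emph{good} if $H>e^{-\beta b}$. At good times, \eqref{eq:HI} shows that the frequency $N=\tau I/H$ satisfies
\begin{equation}\label{eq:poon}
\big|(\log H)'+2N/\tau\big|\le Cb,\qquad N'\le Cb(N+1).
\end{equation}

We take $\kappa<\beta/6$ small, and then $s_0\le\kappa$ small in terms of $\kappa$. The constants $C$ and $C_2$ in this paragraph do not depend on $\kappa$. On $B(x_0,\kappa)$ we have $\rho\le C\kappa^2\le\kappa$, so the hypothesis gives $H(t_1)\ge e^{-2\kappa/s}$. On $[t_1-s,t_1]$ we have $b\ge1/(2s)$. There \eqref{eq:HI} and Gronwall's inequality give $H(t_1)\le C(H(t)+e^{-\beta/(2s)})$. So $H(t)\ge e^{-3\kappa/s}$, and all these times are good. Integrating the first inequality of \eqref{eq:poon} over $[t_1-s,t_1]$, we find a time in this interval at which $N+1\le C\kappa/s$. By the second inequality, a bound of the same form holds at later times, as long as they remain good. The first inequality then gives, for $t\ge t_1$,
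\begin{equation}\label{eq:lower}
\log H(t)\ge-\frac{C_2\kappa}{s}\Big(1+\log\frac{2s}{\tau}\Big)\ge-3C_2\kappa\,b,
\end{equation}
where we used $1+\log z\le2\sqrt z$. Choose $\kappa$ so that $3C_2\kappa<\beta$. By continuity there is no first time which fails to be good. Hence \eqref{eq:lower} holds up to $t_2$.

Finally take $\theta=sr^4$. Then $H(t_2)\ge r^{C/s}$ by \eqref{eq:lower}. The complement of $B(x_0,r)$ contributes at most $Ce^{-cr^2/\theta}=Ce^{-c/(sr^2)}$ to $H(t_2)$. This is less than half of $H(t_2)$ if $r$ is below a fixed constant. Since $G\le\theta^{-d/2}$, the conclusion follows for such $r$. It follows for all $r\le1/2$ after increasing $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uc}]
Let $z$ be any value taken by $u$ on $\M\times[a+\ell/8,a+\ell]$, and put $w=c\,\ell^{1/2+d/4}(u-z)$. By \eqref{eq:smooth}, we have $|w|+|\nabla w|\le1$ on this set if $c$ is small. Among all constants, the mean is the closest to $u$ in $L^2$, so Lemma \ref{lem:freq} gives $\|w(a+\ell/4)\|\ge e^{-C/\ell}$. Hence at time $a+\ell/4$ the integral of $w^2$ over some ball $B(y_0,\kappa/2)$ is at least $e^{-C/\ell}$.

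Choose points $y_0,y_1,\ldots,y_p=x_0$ with consecutive distances at most $\kappa/2$. The diameter is bounded and repetitions are allowed, so we may take $p\ge1$ to be a fixed constant. Apply Lemma \ref{lem:step} successively at $y_1,\ldots,y_p$. The $i$th application advances the time by $s_i=c_i\ell$, and uses the inclusion $B(y_{i-1},\kappa/2)\subset B(y_i,\kappa)$. The constant $c_i\le\min(s_0,1/(8p))$ is chosen so small that $e^{-\kappa/s_i}$ is below the lower bound from the previous step. We use the radius $\kappa/2$ when $i<p$, and the radius $r$ when $i=p$. This gives
\[
\int_{B(x_0,r)}w(t_0)^2\,dV\ge r^{C/\ell},\qquad t_0=a+\ell/4+s_1+\cdots+s_p .
\]
The time $t_0$ does not depend on $u$, $z$, $x_0$, or $r$. We may therefore take $z=u(x_0,t_0)$. Then $w(t_0)$ vanishes at $x_0$, so the integral is at most $C\sup_{B(x_0,r)}|\nabla u(t_0)|^2$.
\end{proof}

\begin{thebibliography}{99}

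\bibitem{Abd} H. Abdallah, \emph{Embedding Riemannian manifolds via their eigenfunctions and their heat kernel}, Bull. Korean Math. Soc. 49 (2012).

\bibitem{BK} R. Banisch and P. Koltai, \emph{Understanding the geometry of transport: diffusion maps for Lagrangian trajectory data unravel coherent sets}, Chaos 27 (2017).

\bibitem{BT} C. Bardos and L. Tartar, \emph{Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines}, Arch. Rational Mech. Anal. 50 (1973).

\bibitem{Bates} J. Bates, \emph{The embedding dimension of Laplacian eigenfunction maps}, Appl. Comput. Harmon. Anal. 37 (2014).

\bibitem{BBG} P. B\'erard, G. Besson, and S. Gallot, \emph{Embedding Riemannian manifolds by their heat kernel}, Geom. Funct. Anal. 4 (1994).

\bibitem{BGV} N. Berline, E. Getzler, and M. Vergne, \emph{Heat Kernels and Dirac Operators}, Springer, 1992.

\bibitem{BS} W. Bordeaux Montrieux and J. Sj\"ostrand, \emph{Almost sure Weyl asymptotics for non-self-adjoint elliptic operators on compact manifolds}, arXiv:0903.2937.

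\bibitem{CL} R. R. Coifman and S. Lafon, \emph{Diffusion maps}, Appl. Comput. Harmon. Anal. 21 (2006).

\bibitem{EFV} L. Escauriaza, F. J. Fern\'andez, and S. Vessella, \emph{Doubling properties of caloric functions}, Appl. Anal. 85 (2006).

\bibitem{Fla} H. Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc. 37 (1962).

\bibitem{Fro} G. Froyland, \emph{Dynamic isoperimetry and the geometry of Lagrangian coherent structures}, Nonlinearity 28 (2015).

\bibitem{Gue} C. M. Guenther, \emph{The fundamental solution on manifolds with time-dependent metrics}, J. Geom. Anal. 12 (2002).

\bibitem{Hag} M. Hager, \emph{Instabilit\'e spectrale semiclassique d'op\'erateurs non-autoadjoints II}, Ann. Henri Poincar\'e 7 (2006).

\bibitem{HPRY} M. Hairer, S. Punshon-Smith, T. Rosati, and J. Yi, \emph{Lower bounds on the top Lyapunov exponent for linear PDEs driven by the 2D stochastic Navier--Stokes equations}, arXiv:2411.10419.

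\bibitem{KS} D. Karrasch and N. Schilling, \emph{A Lagrangian perspective on nonautonomous advection-diffusion processes in the low-diffusivity limit}, arXiv:2102.04777.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995).

\bibitem{MH} N. F. Marshall and M. J. Hirn, \emph{Time coupled diffusion maps}, arXiv:1608.03628.

\bibitem{Poon} C.-C. Poon, \emph{Unique continuation for parabolic equations}, Comm. Partial Differential Equations 21 (1996).

\bibitem{Port} J. W. Portegies, \emph{Embeddings of Riemannian manifolds with heat kernels and eigenfunctions}, Comm. Pure Appl. Math. 69 (2016).

\bibitem{Weg} F. Wegner, \emph{Bounds on the density of states in disordered systems}, Z. Phys. B 44 (1981).

\end{thebibliography}

\end{document}
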